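# The Onset of the Accuracy Well: A Critical Initialization Scale for Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gusev, Golikov and Yarotsky showed that the training accuracy of a linear network can rise, fall and recover. Their theorems send the initialization scale $\sigma$ to zero before the width $H$ grows, and at depth $L\ge3$ they require a simple top singular value. We remove both restrictions for targets with rank $o(H)$ and a gap below the top singular block. At every depth, the rise and the bottleneck occur with probability tending to one as soon as $\sigma\sqrt H$ is below a constant. For $L\ge3$ and a top block of polynomially small dimension, we prove that its modes escape at times given by the eigenvalues of a Gaussian orthogonal matrix. This locates the onset of the well for permutations of $p$ symbols in wide networks. The critical scale is
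$$\sigma_c^{L-2}=H^{-(L-1)/2}\,p^{-\max\{1/6,\;1/2-2/L\}}.$$
Above it, accuracy reaches 100% and stays there. Polynomially below it, accuracy reaches 100%, collapses to 0, and returns permanently to 100%.

## 1 Introduction

A network trained from small weights can classify well long before its loss moves. Gusev, Golikov and Yarotsky (2026), henceforth GGY, found that this early classifier is often lost and later regained. They named the effect the *accuracy well*.

Their theory leaves its onset undetermined. Since it takes $\sigma\downarrow0$ first, it does not say how small $\sigma$ must be at a given width. Their theorem for $L\ge3$ (GGY, Theorem 4.5) also assumes a simple top singular value and guarantees only probability $1/2$ when $L>3$. It excludes permutation targets, for which GGY observe a deep well and pose its explanation as an open problem.

We let $\sigma$ and $H$ vary together. The main difficulty is that fluctuations of size $H^{-1/2}$ must be followed almost up to a blow-up of the infinite-width dynamics. Appendix A discusses earlier work.

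**Our contributions.**

- We *prove the accuracy well without a sequential limit*, at every depth and for any multiplicity of the top singular value (Theorem 3.1).
- We *identify the random-matrix law of the first escape* for $L\ge3$ (Theorem 3.2).
- We *determine the critical initialization scale for permutation targets*, with matching upper and lower exponents (Theorem 3.4).

## 2 A heuristic picture of the critical scale

This section is motivation and is not used in the proofs. Let $L\ge3$ and put
$$\varepsilon=\sigma\sqrt H,\qquad \lambda=\varepsilon^{2-L}H^{-1/2},\qquad \beta=\frac{L}{L-2}.$$

**Splitting of escape times.** At infinite width, modes with equal singular values escape together, at a time of order $\varepsilon^{2-L}$. Finite width perturbs this time by a relative amount $H^{-1/2}$, hence by $\lambda$. On a degenerate block the perturbation is a rotation-invariant symmetric matrix. If it is Gaussian, the $j$-th of $p$ modes lags the first by about $\lambda p^{-1/6}j^{2/3}$.

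**Counting active modes.** A mode that is $t$ time units from saturation has size $t^{-\beta}$. When the first mode saturates, the others therefore have total size
$$\sum_{j=2}^p(\lambda p^{-1/6}j^{2/3})^{-\beta}.$$
Accuracy collapses when this sum is small. Its first terms dominate for $L<6$ and its last terms dominate for $L>6$, which gives the two exponents in $\sigma_c$.

## 3 Accuracy Dynamics in Deep Linear Networks at Finite Initialization Scale

We use the model of GGY. The $N$ inputs $x_i\in\mathbb R^p$ have second-moment matrix $\gamma I$, the labels are one-hot in $\mathbb R^C$, and $T$ is the least-squares predictor. The network $M=W_L\cdots W_1$ has hidden width $H$ and independent $\mathcal N(0,\sigma^2)$ initial entries. With $W_{b:a}=W_b\cdots W_a$, gradient flow on $\mathcal L=\frac\gamma2\|M-T\|_F^2+\text{const}$ reads, in rescaled time $\tau$,
$$\dot W_\ell=W_{L:\ell+1}^\top(T-M)W_{\ell-1:1}^\top .$$
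The training accuracy $\mathcal A(M)$ counts ties as errors.

Let $T$ have rank $r$ and singular values $s_1=\dots=s_k>s_{k+1}$. We normalize $s_1=1$, which amounts to replacing $(W_\ell,T,\tau)$ by $(s_1^{-1/L}W_\ell,\,T/s_1,\,s_1^{2-2/L}\tau)$. The top block is $T_k=PQ^\top$, where $P$ and $Q$ have $k$ orthonormal columns. Put $A_T=\mathcal A(T)$ and $A_k=\mathcal A(T_k)$.

The depth is fixed, while the data and $\sigma$ may depend on $H$. We write $\|\cdot\|$ for the operator norm, and "whp" for "with probability tending to one as $H\to\infty$".

**Assumption (A).** We have $p,C=O(H)$, $r=o(H)$, $\log N=o(H)$ and $\max_i\|x_i\|=O(1)$. For a fixed $\Delta\in(0,1]$, $s_{k+1}\le1-\Delta$. Under both $T$ and $T_k$, the gap between the two largest scores of each example is at least a positive constant.

Every fixed dataset on which $T$ and $T_k$ have no ties satisfies (A).

**All depths [B.2].** The first result needs only that $\varepsilon$ lie below a constant.

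**Theorem 3.1 (Accuracy dynamics without a sequential limit).** *Let $L\ge2$ and assume (A). There are constants $\varepsilon_0>0$ and $0<u_{\rm org}<u_{\rm bot}$ such that, whenever $\varepsilon\le\varepsilon_0$, the times $\tau_{\rm org}=u_{\rm org}\varepsilon^{2-L}$ and $\tau_{\rm bot}=u_{\rm bot}\varepsilon^{2-L}$ satisfy whp*
$$\mathcal A(M(\tau_{\rm org}))=A_T,\qquad \mathcal A(M(\tau_{\rm bot}))=A_k,$$
$$\sup_{\tau\le\tau_{\rm bot}}\big(\|M(\tau)\|+|\mathcal L(\tau)-\mathcal L(0)|\big)=O(\varepsilon^L).$$
*If the dataset and $\varepsilon$ do not depend on $H$, there is also a constant $\tau_{\rm rec}$ such that whp $\mathcal A(M(\tau))=A_T$ for all $\tau\ge\tau_{\rm rec}$.*

In the last case, $A_T>A_k$ gives all three stages on one Gaussian trajectory.

**The first escape: $L\ge3$ [B.3–B.5].** A *GOE matrix* is symmetric, with independent centered Gaussian entries of variance $1$ above the diagonal and $2$ on it. Let $m:\mathbb R\to(0,1)$ be the mode profile of Saxe et al. (2014):
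$$\dot m=h(m),\qquad m(0)=\tfrac12,\qquad h(n)=L|n|^{2-2/L}(1-n).$$
Writing $t_-=\max\{-t,0\}$, we have
$$\tfrac{d}{dt}\,m^{-1/\beta}=-(L-2)(1-m),\qquad m(t)\asymp(1+t_-)^{-\beta}.\tag{1}$$

**Theorem 3.2 (GOE law of the escape).** *Let $L\ge3$, assume (A), and let $\varepsilon\to0$. There are $\nu,m_0>0$, depending only on $L$ and $\Delta$, such that the following holds if $k\le H^\nu$. Let $\tau_-$ and $\tau_+$ be the first times at which $\|M\|$ reaches*
$$\min\{m_0,(H^{-2\nu}/\lambda)^\beta\}\quad\text{and}\quad\min\{m_0,(H^{\nu}/\lambda)^\beta\}.$$
*One can couple the initialization with a $k\times k$ GOE matrix $G$ and a random time $\tau_{\rm esc}$, and choose a deterministic $v\asymp1$, so that whp:*

1. *$\mathcal A(M(\tau))=A_k$ on $[\tau_{\rm bot},\tau_-]$.*
2. *$\|M(\tau)-M_*(\tau)\|\le H^{-2\nu}\|M_*(\tau)\|$ on $(\tau_-,\tau_+]$, where*
$$M_*(\tau)=P\,m\big((\tau-\tau_{\rm esc})I+v\lambda G\big)\,Q^\top .$$

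Thus $\lambda$ decides whether a second, rank-one bottleneck follows the first.

**Corollary 3.3.** *In this setting, if $\lambda\sqrt k\to0$, then whp the accuracy equals $A_k$ from $\tau_{\rm bot}$ until $\|M\|$ reaches $m_0$. If $\lambda k^{-1/6}\to\infty$, there is a time $\tau'>\tau_{\rm bot}$ such that, in probability,*
$$\sup_{\tau\le\tau'}\|M(\tau)\|\to0,\qquad \frac{M(\tau')}{\|M(\tau')\|}-Tqq^\top\to0,$$
*where $q$ is a uniform unit vector in the range of $Q$.*

**Permutation targets [B.6].** Here $N=C=p$, the inputs are the standard basis vectors, and $T$ is a permutation matrix. Set
$$\kappa_L=\max\Big\{\frac16,\ \frac12-\frac2L\Big\}.$$

**Theorem 3.4 (Critical scale).** *Let $L\ge3$, $p\to\infty$, $p\le H^\nu$ and $\varepsilon\to0$, where $\nu=\nu(L)>0$ is sufficiently small. Then $\mathcal A(M(\tau_{\rm org}))=1$ whp. For every fixed $\theta>0$:*

1. *If $\lambda\le p^{\kappa_L-\theta}$, then whp $\mathcal A(M(\tau))=1$ for all $\tau\ge\tau_{\rm org}$.*
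2. *If $\lambda\ge p^{\kappa_L+\theta}$, there is a time $\tau'>\tau_{\rm org}$ with $\mathcal A(M(\tau'))\to0$ and $\sup_{\tau\le\tau'}\|M(\tau)\|\to0$ in probability. If also $\lambda\le H^\nu$, then whp the accuracy later returns to $1$ and stays there.*

At depth three, for example, the well appears at $\sigma=H^{-1}p^{-1/6}$.

**Proportional width [B.7].** In the sequential limit of GGY, a more standard argument gives the bottleneck with no condition on rank or gap.

**Proposition 3.5.** *Let $L\ge3$ and $p,C=O(H)$. In the limit $\sigma\downarrow0$ followed by $H\to\infty$, whp there is a unit vector $q$, uniform in the range of $Q$, such that $M/\|M\|$ comes arbitrarily close to $Tqq^\top$ while $\|M\|=O(\sigma^L)$.*

For $k=1$, this raises the probability $1/2$ in GGY's Theorem 4.5 to $1-o(1)$. For a permutation, $Tqq^\top$ almost surely has no ties and is correct only at the largest and smallest coordinates of $q$. The accuracy then falls to at most $2/p$.

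## 4 Discussion

**The bottleneck depends on the initialization scale.** GGY find the top block at depth two and a rank-one component at greater depth. Under (A), the top block appears at every depth. Its further reduction to rank one is a finite-width effect controlled by $\lambda$.

**Limitations and future directions.** The exponent $\nu$ is small, and we do not determine the critical scale when $H\asymp p$. Recovery is proved only in the two settings stated in Theorems 3.1 and 3.4. The threshold is located up to a factor $p^{o(1)}$.

**AI use statement.** This paper and its proofs were produced by an AI system. It reports no experiments.

## References

- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
- S. Arora, N. Cohen, N. Golowich, W. Hu. A convergence analysis of gradient descent for deep linear neural networks. ICLR, 2019.
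- B. Bah, H. Rauhut, U. Terstiege, M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Inf. Inference* 11, 2022.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- B. Bordelon, C. Pehlevan. Dynamics of finite width kernel and prediction fluctuations in mean field neural networks. arXiv:2304.03408, 2023.
- S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143, 2009.
- L. Chizat, M. Colombo, X. Fernández-Real, A. Figalli. Infinite-width limit of deep linear neural networks. *Comm. Pure Appl. Math.* 77, 2024.
- L. Erdős, H.-T. Yau, J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.* 229, 2012.
- D. Gissin, S. Shalev-Shwartz, A. Daniely. The implicit bias of depth: how incremental learning drives generalization. ICLR, 2020.
- Y. Gusev, E. Golikov, D. Yarotsky. The accuracy well: nonmonotone accuracy dynamics at vanishing initialization. arXiv:2610.20439, 2026.
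- A. Jacot, F. Ged, B. Şimşek, C. Hongler, F. Gabriel. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933, 2021.
- A. Kumar, J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. arXiv preprint, 2024.
- Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.
- M. Luo, W. Xu, X. Gao, M. Fazel, S. Du. Global convergence of four-layer matrix factorization under random initialization. arXiv:2511.09925, 2025.
- S. Martin, F. Bach, G. Biroli. Silent alignment in two-layer linear networks: a high-dimensional perspective. arXiv:2610.29864, 2026.
- I. Nourdin, G. Peccati, G. Reinert. Second order Poincaré inequalities and CLTs on Wiener space. *J. Funct. Anal.* 257, 2009.
- H. T. Pham, P.-M. Nguyen. Limiting fluctuation and trajectorial stability of multilayer neural networks with mean field training. arXiv:2110.15954, 2021.
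- J. Ramírez, B. Rider, B. Virág. Beta ensembles, stochastic Airy spectrum, and a diffusion. *J. Amer. Math. Soc.* 24, 2011.
- A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
- T. Ye, S. Du. Global convergence of gradient descent for asymmetric low-rank matrix factorization. NeurIPS, 2021.

## A Related Work

### A.1 Small initialization in linear networks

The model and the three-stage description are due to GGY. Their deep bottleneck rests on Jacot et al. (2021), who treat a simple top singular value at fixed width. Gissin et al. (2020) and Li et al. (2021) showed that depth amplifies small differences between modes, for diagonal or balanced initializations. We determine the law of those differences under independent Gaussian weights. Martin et al. (2026) study a high-dimensional limit at depth two from a structured initialization.

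We use the conservation law and the approximate-balance estimate of Arora et al. (2018, 2019). Separating symmetric and antisymmetric parts follows Ye and Du (2021) and Luo et al. (2025). The reduction to the sphere in B.7 is as in Kumar and Haupt (2024).

### A.2 Infinite-width limits and their fluctuations

Chizat et al. (2024) construct the infinite-width limit of deep linear networks with scalar output. Lemma B.2 is a statement of the same kind for growing rank. Fluctuations around mean-field limits on bounded time intervals are studied by Pham and Nguyen (2021) and Bordelon and Pehlevan (2023). Here they must be followed while the weights grow by a power of $H$. Our tool for this is the second-order Poincaré inequality of Chatterjee (2009) and Nourdin et al. (2009).

## B Accuracy Dynamics at Finite Initialization Scale: Proofs

### B.1 Preliminaries

Put $W_\ell=\varepsilon Z_\ell$, $u=\varepsilon^{L-2}\tau$, $\mu=\varepsilon^L$, $\Pi=Z_{L:1}$ and $R=T-\mu\Pi$. Thus $M=\mu\Pi$, and $z=\sqrt H\,Z(0)$ is standard Gaussian. Let $X_\ell=Z_{\ell-1:1}^\top Z_{\ell-1:1}$ and $Y_\ell=Z_{L:\ell+1}Z_{L:\ell+1}^\top$. With primes denoting $d/du$,
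$$Z_\ell'=Z_{L:\ell+1}^\top RZ_{\ell-1:1}^\top,\qquad \Pi'=\sum_{\ell}Y_\ell RX_\ell .\tag{2}$$

Write $\bar a=\max_\ell\|Z_\ell\|$. There is a constant $K_0\ge1$ with $\bar a(0)\le K_0$ outside an event of exponentially small probability. The imbalances $Z_{\ell+1}^\top Z_{\ell+1}-Z_\ell Z_\ell^\top$ are conserved, so their norms stay below $K_0^2$.

Matrix $O(\cdot)$ terms refer to the operator norm, and $|\cdot|$ on parameter space is the Euclidean norm. The constant $K$ may change between lines. Derivatives of norms and extreme eigenvalues are taken almost everywhere. We use two standard inequalities for symmetric matrices.

- **(M1)** If $U,V\succeq0$, then $\|U^{1/L}-V^{1/L}\|\le\|U-V\|^{1/L}$ (Bhatia, 1997, Theorem X.1.1).
- **(M2)** $\|f(U)-f(V)\|_F\le \operatorname{Lip}(f)\|U-V\|_F$, with the Lipschitz constant taken on an interval containing both spectra.

**Lemma B.1 (Approximate balance).** *If $U_1,\dots,U_j$ have norms at most $\bar a$ and imbalances at most $d$, then $\|U_i\|^2=\|U_1\|^2+O(d)$ and*
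$$U_{j:1}^\top U_{j:1}=(U_1^\top U_1)^j+O(d\,\bar a^{2j-2}).$$

*Proof.* The first claim is immediate. By induction, $U_{j:2}^\top U_{j:2}=(U_2^\top U_2)^{j-1}+O(d\bar a^{2j-4})$. Replace $U_2^\top U_2$ by $U_1U_1^\top$, then multiply by $U_1^\top$ on the left and $U_1$ on the right. ∎

### B.2 Decoupled growth

Set $\mu=0$, and let $T=\hat P\Lambda\hat Q^\top$ be a compact singular value decomposition. The compressed network $(Z_1\hat Q,Z_2,\dots,\hat P^\top Z_L)$ solves (2) with target $\Lambda$. The discarded parts of $Z_1$ and $Z_L$ are constant in time and independent of it.

Consider a nearest-neighbor walk on $\{0,\dots,L\}$ with both endpoints in $\{0,L\}$. Assign $Z_\ell$ to a step from $\ell-1$ to $\ell$, and $Z_\ell^\top$ to the reverse step. We call the resulting $r\times r$ product of compressed weights a *chain*.

**Lemma B.2 (Decoupling).** *There are $u_*\in(0,\infty]$ and analytic functions $f_w$ on $[0,u_*)$, depending only on $L$ and the chain $w$, such that $\|w(u)-f_w(u\Lambda)\|\to0$ in probability, uniformly on compact subsets of $[0,u_*)$. On such subsets $\bar a=O(1)$ whp.*

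*The chains $Z_1^\top Z_1$ and $Z_LZ_L^\top$ share a nondecreasing function $x$. The function $\pi$ of the chain $\Pi$ is nondecreasing, with $\pi(0)=0$ and $\pi'(0)=L$. If $L=2$, then $\pi=\sinh2u$. If $L\ge3$, then $u_*<\infty$ and $\pi(u)\to\infty$ as $u\to u_*$.*

*Proof. Step 1: Taylor coefficients.* Consider a chain whose walk meets $\{0,L\}$ only at its ends. By orthogonal invariance, $\mathbb Ew(0)$ is a multiple of $I_r$, and the multiple does not depend on $r$. By Wick's formula it is a bounded Laurent polynomial in $\sqrt H$, so it converges.

For unit vectors $y_1,y_2$, the form $y_1^\top w(0)y_2$ is $O(H^{-1/2})$-Lipschitz in $z$ on $\{\bar a(0)\le K_0\}$. Gaussian concentration and a net of size $9^{2r}$ give $\|w(0)-\mathbb Ew(0)\|\to0$, because $r=o(H)$. Taking products, every chain starts within $o(1)$ of a universal multiple of $I_r$.

By (2), $w'$ is a sum of terms $w_1\Lambda w_2$ with $w_1,w_2$ chains. Hence $w^{(n)}(0)-c_{w,n}\Lambda^n\to0$ for universal numbers $c_{w,n}$. Passing to subsequences, we may assume that all these limits hold almost surely.

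*Step 2: continuation.* Suppose $\bar a\le K$ on $[0,u_H]$, with $u_H$ bounded. The polynomial system (2) then extends holomorphically, with $\bar a\le2K$, to a neighborhood of this interval whose width is independent of $H$. By Vitali's theorem, uniformly bounded holomorphic functions there tend to zero on the interval if their Taylor coefficients at $0$ do. Testing against unit vectors extends this to matrices.

For $w=Z_1^\top Z_1$, Cauchy's estimates show that $x(u)=\sum c_{w,n}u^n/n!$ converges near $0$. Let $[0,u_*)$ be its maximal interval of analytic continuation, and fix $\bar u<u_*$. Let $u_H$ be the first time $\|w\|$ reaches $1+\max_{[0,\bar u]}|x|$, capped at $\bar u$. By Lemma B.1, $\bar a$ is bounded up to $u_H$. Hence $w(u)-x(u\Lambda)\to0$ on $[0,u_H]$, which forces $u_H=\bar u$ eventually.

With $\bar a$ now bounded, Vitali's theorem in the scalar case $\Lambda=1$ defines every $f_w$. The preceding argument then gives convergence for general $\Lambda$.

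*Step 3: blow-up.* In the scalar case, both $\|Z_1\|^2$ and $\|Z_L\|^2$ have derivative $2\Pi$. Also $X_\ell Y_\ell\ge\Pi^2/\bar a^2$. In the limit, with $y=x+LK_0^2$,
$$x'=2\pi,\qquad \pi'\ge L\pi^2/y,\qquad x(0)=1,\quad \pi(0)=0,\quad\pi'(0)=L.$$
For $L=2$ we have $\pi'=2x$, so $\pi=\sinh2u$.

For $L\ge3$, these relations make $y^{1-L/2}$ positive, concave and strictly decreasing, so $u_*<\infty$. If $x$ were bounded, Step 2 would continue it past $u_*$. Thus $x$, and therefore $\pi$, diverges. ∎

**Proof of Theorem 3.1.** *Step 1: the first two stages.* Take $\mu=0$ and fix $u<u_*$. Each contribution of a discarded block to a score is conditionally centered Gaussian with variance $O(1/H)$. Since $\log(NC)=o(H)$, all scores of $\Pi(u)$ are whp within $o(1)$ of those of $\hat P\pi(u\Lambda)\hat Q^\top$.

This matrix equals $Lu(T+O(u))$ for small $u$. After division by $\pi(u)$, it lies within $\pi((1-\Delta)u)/\pi(u)$ of $T_k$, and this ratio vanishes as $u\to u_*$. Fix $u_{\rm org}$ small and $u_{\rm bot}$ close to $u_*$. The two classifiers are then reproduced with margins bounded below. Any $u_{\rm bot}$ close enough to $u_*$ works, and B.4 restricts the choice further.

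Gronwall's inequality in operator norm shows that restoring a small $\mu$ changes the weights by $O(\mu)$ on $[0,u_{\rm bot}]$. The margins therefore survive for $\varepsilon\le\varepsilon_0$, and $\|M\|=O(\mu)$. The loss differs from its value at $M=0$ by at most $\gamma p(\|M\|+\|M\|^2)$, and $\gamma p\le\max_i\|x_i\|^2$.

*Step 2: recovery.* Fix the dataset and $\mu>0$. Loss monotonicity bounds $\Pi$, so Lemma B.1 bounds $\bar a$ for all time. Use uncompressed chains, in coordinates where $T$ is rectangular diagonal.

As in Lemma B.2, all Taylor coefficients of chains converge to deterministic diagonal matrices. The chains therefore converge to diagonal limits, locally uniformly on $[0,\infty)$. By (2), the limiting diagonal entries of $\Pi$ satisfy
$$\pi_j'=\kappa_j(s_j-\mu\pi_j),\qquad \pi_j(0)=0,\qquad\kappa_j(0)=L,\qquad\kappa_j\ge\pi_j^2/K.$$
Hence $\mu\pi_j\to s_j$. At some fixed time, $\|M-T\|_F$ is thus whp small enough to force the classifier of $T$, and this norm never increases. ∎

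### B.3 Growth of the top block

From now on $L\ge3$. Put $P_\perp=I-PP^\top$ and $Q_\perp=I-QQ^\top$. Write $P^\top\Pi Q=S+J$, with $S$ symmetric and $J$ antisymmetric. Define
$$X=Q^\top Z_1^\top Z_1Q,\qquad Y=P^\top Z_LZ_L^\top P,\qquad a=\|S\|^{1/L},$$
$$b=\max\{K_0,\|Z_1Q_\perp\|,\|P_\perp Z_L\|\},\qquad \omega=\frac{b^2+\|X-Y\|}{a^2}+\frac{\|J\|}{a^L}.$$
Let $n_-\le n_+$ be the extreme eigenvalues of $S$. We call $\rho=1-n_-/n_+$ its *spread*.

**Lemma B.3 (Closed dynamics).** *There are $\mu_0,\omega_0>0$ with the following property. Suppose $\bar a(0)\le K_0$, $S(u_0)\succ0$ and $\omega(u_0)\le\omega_0$. Put*
$$e=\omega(u_0)^{1/L}\,\big(a(u_0)/a\big)^{\Delta/(2L)}.$$
*From $u_0$ until $\mu a^L$ reaches $\mu_0$,*
$$\omega=O(e^L),\qquad\bar a=a(1+O(e)),\qquad a'=a^{L-1}(1+O(e+\mu a^L))>0,\tag{3}$$
$$X,\,Y=|S|^{2/L}+O(ea^2),\qquad\Pi=PSQ^\top+O(ea^L),\tag{4}$$
$$S'=L|S|^{2-2/L}(I-\mu S)+O(ea^{2L-2}).\tag{5}$$
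*If $\rho(u_1)\le1/4$ at a time $u_1$ in this interval, then for $u\in[u_0,u_1]$,*
$$\rho(u)+\int_u^{u_1}\rho\,d\log a=O(\rho(u_1)+e(u)).\tag{6}$$
*All constants depend only on $L$ and $\Delta$.*

*Proof.* We work while $\omega$ is below a small constant and $n_->-n_+$, so that $a^L=n_+$. Step 2 shows that both conditions persist.

*Step 1: block equations.* The network $(Z_1Q,Z_2,\dots,P^\top Z_L)$ has imbalances at most $2b^2$. Lemma B.1 gives
$$\bar a^2=\|X\|+O(b^2),\qquad (S+J)^\top(S+J)=X^L+O(b^2\bar a^{2L-2}),$$
and the transposed statement for $Y$. Hence $\bar a=a(1+O(\omega))$ and $X^L,Y^L=S^2+O(\omega a^{2L})$. By (M1), $X,Y=|S|^{2/L}+O(\omega^{1/L}a^2)$.

The other blocks of $\Pi$ are $O(ba^{L-1})$, so the off-diagonal blocks of $R$ are $O(b/a)$. Also,
$$Q^\top X_\ell Q=X^{\ell-1}+O(b^2a^{2\ell-4}),\qquad Q_\perp X_\ell Q=O(ba^{2\ell-3}),\tag{7}$$
and similarly for $Y_\ell$. Substitution in (2) gives
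$$X'=2S-2\mu X^L+O(\mu b^2a^{2L-2}),\qquad Y'=2S-2\mu Y^L+O(\mu b^2a^{2L-2}),$$
$$(S+J)'=\sum_\ell Y^{L-\ell}(I-\mu S-\mu J)X^{\ell-1}+O(b^2a^{2L-4}).\tag{8}$$
This proves (4) and (5) with $\omega^{1/L}$ in place of $e$. Testing (5) on eigenvectors yields
$$n_\pm'=L|n_\pm|^{2-2/L}(1-\mu n_\pm)+O(\omega^{1/L}a^{2L-2}).\tag{9}$$

*Step 2: decay of $\omega$.* Equation (9) gives the formula for $a'$ and shows that $n_++n_-$ increases. Next,
$$(Z_1Q_\perp)'=Z_{L-1:2}^\top(P_\perp Z_L)^\top TQ_\perp-\mu Z_{L:2}^\top Z_{L:2}\,Z_1Q_\perp .$$
The last term cannot increase the norm. The same argument applies to $P_\perp Z_L$, so $b'\le(1-\Delta)\bar a^{L-2}b$.

Write $\partial=d/d\log a$ and $d_0=b^2+\|X-Y\|$. In (8), the sum $\sum_\ell X^{L-\ell}(I-\mu S)X^{\ell-1}$ is symmetric and does not contribute to $J'$. For small $\mu_0$ and $\omega$ we obtain
$$\partial b\le(1-\tfrac\Delta2)b,\qquad \partial\|X-Y\|\le K\mu_0d_0,\qquad\partial\|J\|\le K\mu_0\|J\|+Kd_0a^{L-2}.$$
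Thus $\partial d_0\le(2-\Delta/2)d_0$. Integrating gives $\omega\le K\omega(u_0)(a(u_0)/a)^{\Delta/2}$. For small $\omega_0$ this closes the bootstrap and proves (3)–(5).

*Step 3: the spread.* For $\rho\le1/2$, use $(1-\rho)^{1-2/L}\le1-\rho/3$ in (9). This gives $\partial\rho\ge\rho/8-Ke$. In particular, $\rho$ cannot decrease through $[1/4,1/2]$, so $\rho\le1/4$ on $[u_0,u_1]$. Integrating from $u$ to $u_1$ proves (6). ∎

### B.4 Gaussian fluctuations near blow-up

Let $\varepsilon\to0$ and $u_0=u_{\rm bot}$. By Lemma B.2 and Gronwall's inequality, at $u_0$ we have $S=\pi(u_0)I+o(1)$, $J=o(1)$, $X-Y=o(1)$ and
$$b^2\le x((1-\Delta)u_*)+K_0^2+o(1).$$
Taking $u_0$ close to $u_*$ therefore makes $\omega(u_0)$ smaller than any prescribed constant, whp.

Let $\mathcal G$ be the event that this bound holds, that $S(u_0)\succeq I$, that $\bar a(0)\le K_0$, and that $\bar a\le K$ on $[0,u_0]$. Then $\mathbb P(\mathcal G)\to1$. Constants may now depend on $u_0$, except those written $K_*$.

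The group $O(k)$ acts by rotating the ranges of $P$ and $Q$ simultaneously. This action preserves the flow, the initial law and $\mathcal G$, and it conjugates $S$.

Fix small exponents $\nu\ll\delta\ll\eta:=\Delta/(9L^2)$, assume $k\le H^\nu$, and put
$$\alpha=\min\big\{H^{(1/2-\delta)/(L-2)},\ \mu_0^{1/L}/(2\varepsilon)\big\}.$$

**Lemma B.4 (Fluctuations).** *There are deterministic $u_1$, $\bar n\sim\alpha^L$ and $v_1\asymp1$, a random scalar $\zeta$, and a coupled GOE matrix $G$ such that whp Lemma B.3 applies up to $u_1$ and*
$$S(u_1)=\bar nI+\alpha^{2L-2}H^{-1/2}F,\qquad\|F\|\le H^{2\nu},\qquad F=\zeta I+v_1G+O(H^{-\delta/2}).$$

*Proof. Step 1: derivatives of the flow.* Write (2) as $Z'=V(Z)$, where $V$ is the gradient of $\langle T,\Pi\rangle-\frac\mu2\|\Pi\|_F^2$. For a perturbation $y=(y_\ell)$,
$$\langle y,DVy\rangle\le\langle R,D^2\Pi[y,y]\rangle\le\|R\|\bar a^{L-2}\sum_{i\ne j}\|y_i\|_F\|y_j\|_F\le(L-1)(1+\mu\bar a^L)\bar a^{L-2}|y|^2.\tag{10}$$
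The errors in (3) are integrable against $d\log a$. On $\mathcal G$, the linearized propagator therefore satisfies
$$\|\mathcal U(u',u)\|\le K_*\big(a(u')/a(u)\big)^{L-1},\qquad u_0\le u\le u'.\tag{11}$$
If $a$ is replaced by $a(u_0)$ before $u_0$, this holds for all $u\ge0$ with a constant $K$.

Let $u_1$ be a median, conditional on $\mathcal G$, of the time at which $a$ reaches $\alpha$. Let $\mathcal G_-\subset\mathcal G$ be the set where this time is at least $u_1$. Put $\varrho=H^{-1/2}\log H$.

Consider a trajectory $\tilde Z$ starting within $4\varrho$ of a trajectory $Z$ from $\mathcal G_-$. We claim that $|\tilde Z-Z|\le K\varrho a^{L-1}$ up to $u_1$. While this holds, the coefficient in (10) on the segment from $Z$ to $\tilde Z$ exceeds its value at $Z$ by $O(\varrho a^{2L-4})$. The excess integrates to $O(\varrho\alpha^{L-2})=o(1)$, which closes the bootstrap.

Consequently, $\tilde Z$ has $\bar a<2\alpha$ and obeys the same propagator bounds, up to a factor $1+o(1)$. Since $\|D^2V\|=O(\bar a^{L-3})$, the second derivative of the flow map is at most
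$$K\int_0^{u_1}(\alpha/a)^{L-1}a^{L-3}a^{2L-2}\,du\le K\alpha^{2L-3}.$$
For symmetric $B$ with $\|B\|_F=1$, regard $f_B=\langle B,S(u_1)\rangle$ as a function of $Z(0)$. Within distance $4\varrho$ of $\mathcal G_-$, the chain rule gives
$$|\nabla f_B|\le K\alpha^{2L-2},\qquad\|\nabla^2f_B\|\le K\alpha^{3L-4}.$$

*Step 2: concentration.* Eventually $\mathbb P(\mathcal G_-)\ge1/3$. By Gaussian isoperimetry, $Z(0)$ lies within $\varrho$ of $\mathcal G_-$ except with probability $e^{-(\log H)^2/4}$.

Convolve the indicator of the $2\varrho$-neighborhood of $\mathcal G_-$ three times with the uniform law on a ball of radius $\varrho/3$. The resulting cutoff $\chi$ is $O(k)$-invariant and equals one on the $\varrho$-neighborhood. Its first two derivatives are bounded by a power of $H$.

By invariance, $\mathbb E[\chi S(u_1)]=\bar nI$ for a scalar $\bar n$. Define
$$F=\sqrt H\,\alpha^{2-2L}\big(\chi S(u_1)-\bar nI\big),\qquad F_B=\langle B,F\rangle.$$
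Step 1 and the superpolynomial tail bound give
$$\mathbb E|\nabla_zF_B|^4\le K,\qquad\mathbb E\|\nabla_z^2F_B\|^4\le KH^{-4\delta}.\tag{12}$$
The Gaussian Poincaré inequality yields $\mathbb EF_B^2\le K$. Hence whp $\|F\|\le H^{2\nu}$ and $S(u_1)=\bar nI+o(\alpha^L)$.

By the choice of $u_1$, each of the events $a(u_1)\le\alpha$ and $a(u_1)\ge\alpha$ has probability at least $1/2-o(1)$. Therefore $\bar n\sim\alpha^L$ and $\rho(u_1)\to0$. This finishes the case $k=1$, where $\zeta$ absorbs $G$.

*Step 3: the variance does not degenerate.* Let $k\ge2$ and let $B$ be traceless. Put $\hat B=PBQ^\top$ and $\xi=\nabla\langle\hat B,\Pi\rangle$. We show that $\xi(Z(u))$ nearly solves the linearized equation. Its defect is the bracket $D\xi[V]-DV[\xi]$.

The terms of the bracket containing $\mu$ have norm $O(\mu\bar a^{3L-3})$. Its remaining terms in layer $\ell$ are
$$Z_{j-1:\ell+1}^\top Z_{j-1:1}\,(T^\top Y_j\hat B-\hat B^\top Y_jT)\,Z_{\ell-1:1}^\top\qquad(j>\ell),$$
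$$Z_{L:\ell+1}^\top\,(\hat BX_jT^\top-TX_j\hat B^\top)\,Z_{L:j+1}Z_{\ell-1:j+1}^\top\qquad(j<\ell).$$
Since $B$ is symmetric, these vanish if $T^\top Y_jP$ is a multiple of $Q$ and $TX_jQ$ is a multiple of $P$.

On $[0,u_0]$, Lemma B.2 gives both properties up to $o(1)$. On $[u_0,u_1]$, equations (4) and (7) give them up to relative error $K_*(\rho+e)$. There the bracket has norm at most $K_*a^{2L-3}(\rho+e+\mu a^L)$. Duhamel's formula, (11) and (6) yield
$$|\xi(Z(u_1))-\mathcal U(u_1,0)\xi(Z(0))|\le K_*\alpha^{L-1}\big(e(u_0)+\mu_0+o(1)\big).$$

By (4) and (7), the last layer alone gives $|\xi(Z(u_1))|\ge\alpha^{L-1}/2$. Choose $\mu_0$ and $\omega(u_0)$ small. Then whp
$$\langle\nabla_zF_B,\xi(Z(0))\rangle=\alpha^{2-2L}\big\langle\xi(Z(u_1)),\,\mathcal U(u_1,0)\xi(Z(0))\big\rangle\ge\tfrac18 .$$
By (12) the left side is bounded in $L^2$, so its expectation is at least $1/8-o(1)$.

The field $\xi$ is divergence-free, since its $\ell$-th component does not involve $Z_\ell$. By homogeneity, $\langle z,\xi(Z(0))\rangle=L\sqrt H\langle\hat B,\Pi(0)\rangle$, which has second moment $L^2$. Gaussian integration by parts now gives
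$$\tfrac18-o(1)\le\mathbb E\big[F_B\,\langle z,\xi(Z(0))\rangle\big]\le L\,(\mathbb EF_B^2)^{1/2}.$$

*Step 4: normal approximation.* Traceless symmetric matrices form an irreducible representation of $O(k)$. The traceless part of $F$ therefore has covariance $2v_1^2\,\mathrm{Id}$, and $v_1\asymp1$ by Steps 2 and 3.

We apply Nourdin et al. (2009, Theorem 7.1). It concerns a centered, twice differentiable function $(F_1,\dots,F_d)$ of a standard Gaussian vector, with $d\ge2$ and covariance $\Sigma\succ0$. Its 1-Wasserstein distance from $\mathcal N(0,\Sigma)$ is at most
$$\tfrac{3}{\sqrt2}\|\Sigma^{-1}\|\|\Sigma\|^{1/2}\sum_i(\mathbb E\|\nabla^2F_i\|^4)^{1/4}\sum_j(\mathbb E|\nabla F_j|^4)^{1/4}.$$
By (12), this is $O(k^4H^{-\delta})$ here. Take an optimal coupling, apply Markov's inequality, and add an independent Gaussian trace to complete $G$. ∎

### B.5 The escape law

**Proof of Theorem 3.2.** Put $m_0=\mu_0/4^L$ and $\tau_1=u_1\varepsilon^{2-L}$.

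*Step 1: before $\tau_1$.* By (4) and (6),
$$\|\Pi/a^L-T_k\|\le K_*(\rho+e)\le K_*e(u_0)+o(1).$$
For $u_0$ close to $u_*$, the classifier is thus that of $T_k$ on $[\tau_{\rm bot},\tau_1]$.

If $\alpha$ is the second entry of its minimum, then $\|M(\tau_1)\|>m_0$ and $\lambda=O(H^{-\delta})$. Hence $\tau_-=\tau_+<\tau_1$, and we are done. Otherwise $\|M(\tau_1)\|\sim(H^{-\delta}/\lambda)^\beta$, so $\tau_1<\tau_-$ whenever $\tau_-<\tau_+$. It remains to study $[\tau_1,\tau_+]$.

*Step 2: comparison.* On this interval, $a/\alpha\le H^{2\delta}$ and $e\le H^{-\eta}$. Let $S_*$ solve (5) without its error term, starting from $S(u_1)$. While $\|S-S_*\|\le a^L$, (M2) gives
$$\partial\|S-S_*\|_F\le K_*\|S-S_*\|_F+K_*\sqrt k\,H^{-\eta}a^L.$$
For $\delta$ small relative to $\eta$, Gronwall's inequality yields $\|S-S_*\|\le H^{-\eta/2}a^L$.

*Step 3: identification.* Let $\psi$ be the inverse function of $m$, so that $\psi'=1/h$. Then
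$$\mu S_*=m\big((\tau-\tau_1)I+\psi(\mu S(u_1))\big).$$
Expanding $\psi$ at $\mu\bar n$ gives
$$\psi(\mu S(u_1))=\psi(\mu\bar n)I+\frac{\mu\alpha^{2L-2}}{\sqrt H\,h(\mu\bar n)}\big(F+O(H^{4\nu-\delta})\big).$$
The fraction is deterministic and of order $\lambda$. By Lemma B.4, the argument of $m$ equals $(\tau-\tau_{\rm esc})I+v\lambda G+O(\lambda H^{-\delta/2})$ for suitable $\tau_{\rm esc}$ and $v\asymp1$.

Up to $\tau_+$ we have $\lambda\|M\|^{1/\beta}\le H^\nu$. By (1), a shift of size $O(\lambda H^{-\delta/2})$ changes the relevant values of $m$ by a factor $1+o(1)$. Since $\dot m\le Lm^{1+1/\beta}$, (M2) bounds the relative error from dropping this term by $K\sqrt kH^{\nu-\delta/2}$. With (4),
$$\|M-M_*\|\le H^{-\delta/4}\|M_*\|\quad\text{on }[\tau_1,\tau_+].\tag{13}$$
This proves part 2.

By (1), the spread of $P^\top M_*Q$ is $O(\lambda\|M\|^{1/\beta}\|G\|)$. Since $\|G\|=O_{\mathbb P}(\sqrt k)$, it vanishes up to $\tau_-$. This completes part 1. In every case $a\to\infty$ at $\tau_-$, so (6) or (13) also gives
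$$\rho+e\to0\quad\text{at }\tau_-.\qquad∎\tag{14}$$

We use three facts about a $k\times k$ GOE matrix with eigenvalues $g_1\ge g_2\ge\cdots$.

- **(G1)** Its eigenvector matrix can be taken Haar distributed and independent of the eigenvalues.
- **(G2)** The gap $k^{1/6}(g_1-g_2)$ is bounded away from zero in probability. This follows from convergence of the rescaled top eigenvalues to the simple spectrum of the stochastic Airy operator (Ramírez et al., 2011).
- **(G3)** For fixed $\theta>0$, with probability tending to one as $k\to\infty$, $g_1-g_j\asymp k^{-1/6}j^{2/3}$ for all $j\ge k^\theta$. This follows from rigidity: each $g_j$ is within $k^{-1/6+o(1)}$ of its semicircle quantile (Erdős et al., 2012).

**Proof of Corollary 3.3.** If $\lambda\sqrt k\to0$, the spread bound after (13) vanishes up to $\tau_+$, where $\|M\|=m_0$.

For the second claim, choose $t$ with $k^{1/6}\ll\lambda/t\ll\min\{\lambda,H^\nu\}$, and define $\tau'$ by
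$$\tau'-\tau_{\rm esc}+v\lambda g_1=-t.\tag{15}$$
Then $\|M_*(\tau')\|\asymp t^{-\beta}\to0$. Since $\|M_*\|$ is increasing, (13) places $\tau'$ in $(\tau_-,\tau_+)$. By (1) and (G2), the second singular value of $M_*(\tau')$ is negligible relative to the first. Fact (G1) gives the law of $q$, and monotonicity of $a$ bounds $\|M\|$ at earlier times. ∎

### B.6 Permutation targets

**Proof of Theorem 3.4.** Relabel the outputs so that $T=P=Q=I$. We may assume that $\theta$ is small. Lemma B.2 gives $\Pi=\pi(u)I+o(1)$ on $[u_{\rm org},u_{\rm bot}]$. Together with Theorem 3.2, this shows that the accuracy is one on $[\tau_{\rm org},\tau_-]$.

*Step 1: continuation to all times when $\lambda\le H^\nu$.* In this step $X,Y,S,J$ are formed from the weights $W_\ell$, so $M=S+J$. While $\|M\|\le2$, Lemma B.1 gives, up to errors $O(\varepsilon^2)$,
$$M^\top M=X^L,\qquad MM^\top=Y^L,$$
$$\dot X=2S-2X^L,\qquad\dot Y=2S-2Y^L,\qquad\dot M=\sum_\ell Y^{L-\ell}(I-M)X^{\ell-1}.\tag{16}$$
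If $\|I-M\|$ is below a small constant, all Gram factors in the exact equation for $\dot M$ are close to $I$. Then $\frac{d}{d\tau}\|I-M\|\le-\|I-M\|$. Such a neighborhood of $I$ is therefore never left, and the accuracy in it is one.

Suppose first that $\tau_-=\tau_+$. By (14), at this time $M=m_0I+o(1)$ and $X,Y=m_0^{2/L}I+o(1)$. Gronwall's inequality for (16) keeps $M$ within $o(1)$ of a time translate of $m(\tau)I$ until it enters that neighborhood. Hence the accuracy stays equal to one.

Suppose instead that $\tau_-<\tau_+$. Then $\lambda\ge H^{-2\nu}$ and $\|M(\tau_+)\|=m_0$. Call a quantity *negligible* if it is $O(H^{-c+K\nu})$, with $c>0$ and $K$ independent of $\nu$. The number $\varepsilon$ is negligible. By (3) and (13), so are $X-Y$, $J$ and $S-M_*$ at $\tau_+$. Consider the next $H^{2\nu}$ time units, as long as $\|M\|\le2$.

- Since $\langle X-Y,X^L-Y^L\rangle\ge0$, the derivative of $\|X-Y\|_F$ is at most negligible. Thus $X-Y$ stays negligible.
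- It follows that $\dot J=-\sum_\ell X^{L-\ell}JX^{\ell-1}$ up to negligible terms. Since $\langle J,X^iJX^j\rangle\ge0$, $J$ stays negligible.
- By (M1), $X-|S|^{2/L}$ is then negligible, and so is $\dot S-h(S)$.

Let $\phi_t$ be the scalar flow of $h$. Away from equilibria, $\phi_t'(n)=h(\phi_tn)/h(n)$. This is at most one for $n\notin[0,1]$. For $0<n<1$, it is at most $(\phi_tn/n)^2\le K(1+t)^{2\beta}$ by (1).

Differentiate $s\mapsto\phi_{\tau-s}(S(s))$ and apply (M2). This shows that $S-M_*$ stays negligible, which also preserves $\|M\|\le2$. For small $\nu$, we obtain $\|M-M_*\|\le H^{-2\nu}\|M_*\|$ throughout the interval.

At its end $M_*=I+o(1)$, because $\lambda\|G\|=O(H^{3\nu/2})$. The trajectory has thus entered the invariant neighborhood of $I$. This proves the recovery claim.

*Step 2: a criterion for perfect accuracy.* Let $m_1\ge\dots\ge m_p$ be the eigenvalues of $M_*(\tau)$, let $m_{p+1}=0$, and put $r_{\rm eff}=\sum_jm_j/m_1$. With $E_j$ the projector onto the top $j$ eigenvectors of $G$,
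$$M_*=\sum_j(m_j-m_{j+1})E_j.$$
By (G1), $\|E_jy\|^2$ has the $\mathrm{Beta}(j/2,(p-j)/2)$ law for each unit vector $y$ and $j<p$. Chi-square tail bounds, polarization and a union bound give whp
$$|(E_j)_{ic}-\delta_{ic}\,j/p|\le K\sqrt j\,\log p/p\qquad\text{for all }i,c,j.$$
Cauchy–Schwarz gives $\sum_j(m_j-m_{j+1})\sqrt j\le m_1\sqrt{r_{\rm eff}}$. Simultaneously for all times, every classification margin of $M_*$ is therefore at least
$$\frac{m_1}{p}\big(r_{\rm eff}-K\sqrt{r_{\rm eff}}\log p\big).$$
The approximation error is at most $m_1/p^2$. Thus $M$ has accuracy one whenever $r_{\rm eff}\ge p^\theta/K$.

*Step 3: no well above the critical scale.* By (1), at all times,
$$m_j/m_1\ge K^{-1}\big(1+\lambda(g_1-g_j)\big)^{-\beta}.$$
If $\lambda\le p^{1/6-\theta}$, then (G3) gives $\lambda(g_1-g_j)\to0$ for $j=\lceil p^\theta\rceil$. Hence $r_{\rm eff}\ge p^\theta/K$.

If $\lambda\le p^{1/2-2/L-\theta}$, use all $p$ modes:
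$$r_{\rm eff}\ge K^{-1}p\,(1+\lambda\sqrt p)^{-\beta}\ge p^{\theta\beta}/K.$$
Steps 1 and 2 now prove part 1.

*Step 4: collapse below the critical scale.* Let $\lambda\ge p^{\kappa_L+\theta}$. Define $\tau'$ by (15) with $t=\lambda p^{-\kappa_L-\theta/2}$. As in Corollary 3.3, $\tau'\in(\tau_-,\tau_+)$ and $\sup_{\tau\le\tau'}\|M\|\to0$.

Use (G2) for $j<p^{\theta/10}$ and (G3) otherwise. Whp, $g_1-g_j\ge p^{-1/6-\theta/4}j^{2/3}$ for all $j\ge2$. By (1),
$$r_{\rm eff}-1\le Kp^{-\beta(\kappa_L-1/6+\theta/4)}\sum_{j=2}^pj^{-2\beta/3}\le Kp^{-\beta\theta/4}\log p,$$
where we used $\beta(\kappa_L-\frac16)=\max\{0,1-\frac{2\beta}3\}$.

Whp all squared eigenvector coordinates are $O(\log p/p)$. Let $y$ be $\sqrt p$ times the top unit eigenvector. Then, uniformly in $i$ and $c$,
$$p\,M(\tau')_{ci}/m_1=y_cy_i+o(1).$$
By (G1), $\max_cy_c\to\infty$, $\min_cy_c\to-\infty$, and the empirical law of the coordinates of $y$ tends to $\mathcal N(0,1)$.

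Fix $K>1$. Whp every $i$ with $1/K\le|y_i|\le K$ has a competitor $c$ with $y_cy_i\ge y_i^2+1$, and is misclassified. Letting $K\to\infty$ proves part 2. ∎

### B.7 The sequential limit at proportional width

**Proof of Proposition 3.5.** *Step 1: reduction to the sphere.* For $\mu=0$, (2) is gradient ascent on $\Phi=\langle T,\Pi\rangle$. Initially $\Phi=O_{\mathbb P}(\|T\|_F/\sqrt H)$. On a short fixed interval, whp
$$\Phi'\ge\|TZ_{L-1:1}^\top\|_F^2\ge\|T\|_F^2/2.$$
Thus whp $\Phi$ becomes positive.

After the time change $ds=|Z|^{L-2}du$, the direction $Z/|Z|$ follows gradient ascent of $\Phi$ on the unit sphere. By Łojasiewicz's theorem it converges to a critical point, which has $\Phi>0$ on the event above. Almost surely, the spherical Hessian at this limit has no positive eigenvalue, since gradient flows avoid strict saddles (Bah et al., 2022, Section 6).

*Step 2: the critical points.* At a critical point with $\Phi>0$, we have $\nabla_\ell\Phi=L\Phi Z_\ell$. Since $Z_{\ell+1}^\top\nabla_{\ell+1}\Phi=\nabla_\ell\Phi\,Z_\ell^\top$, the network is balanced. Hence $Z_\ell=\sum_ia_i\,o_i^\ell(o_i^{\ell-1})^\top$, with orthonormal families $(o_i^\ell)_i$ and $a_i>0$.

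The equations for the outer layers show that $(o_i^L,o_i^0)$ is a singular pair of $T$, with a singular value $t_i>0$. Thus $\Phi=\sum_it_i(a_i^2)^{L/2}$.

If there are two modes, transferring mass between $a_1^2$ and $a_2^2$ gives a positive second derivative, because $L>2$. If there is one mode and $t_1<1$, rotating it toward a top singular pair does the same. Therefore $\Pi/\|\Pi\|\to Tqq^\top$ for a unit vector $q$ in the range of $Q$. By $O(k)$-invariance, $q$ can be taken uniform.

*Step 3: transfer.* Fix a time before blow-up at which $\Pi/\|\Pi\|$ is as close to $Tqq^\top$ as desired. At fixed $H$, the solution of (2) up to this time depends continuously on $\mu$, and $M=\mu\Pi=O(\sigma^L)$ there. The chosen time can be taken beyond the fixed interval of Step 1. It then follows GGY's organization time, which tends to zero in the variable $u$. ∎
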